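# A SHORT PROOF OF THE RITZBERGER–WEIBULL THEOREM ON STABLE FACES

Claude

*Autonomous unpublished manuscript*

Ritzberger and Weibull (1995) showed that, in any sign-preserving selection dynamics on a finite normal-form game, a face of the mixed-strategy space is asymptotically stable exactly when the strategy set spanning it is closed under weakly better replies. This paper gives a short, self-contained proof of that theorem in its original generality. One inequality, which need only be checked at pure strategy combinations, replaces both the continuity theory of correspondences and the separate reduction to pure strategies in the original argument. It also yields an explicit neighborhood of a stable face that is attracted in all sign-preserving dynamics.

KEYWORDS: Better replies, selection dynamics, asymptotic stability, normal-form games.

## 1. INTRODUCTION

EVOLUTIONARY MODELS OF STRATEGIC INTERACTION rarely come with a precise law of motion. One may be confident that strategies earning less than the population average lose ground, and that the others do not, without knowing how fast. Dynamics with this property are called *sign-preserving*. Theorem 1 of Ritzberger and Weibull (1995) shows that signs alone decide which faces of the mixed-strategy space of a finite game are asymptotically stable. They are the faces on which every excluded strategy earns strictly less than the average in its population. Weibull (1995, Chapter 5) gives a textbook account.

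The original proof treats the two implications by different means. For sufficiency, it uses upper hemicontinuity of the better-reply correspondence and a lemma on such correspondences to extend the payoff inequalities from the face to a neighborhood. It then follows the excluded strategies one at a time inside a Euclidean slice around the face. That solutions remain in the slice, and that the falling shares actually tend to zero, is left to the reader. For necessity, it uses multilinearity to pass from mixed to pure strategy combinations, and then examines one edge of the state space.

Later work has proved versions of the result for particular dynamics. Biggar and Shames (2023, Lemma 5.4) treat the replicator dynamics, and Boone and Mertikopoulos (2023) treat regularized learning in discrete time. Abbadi, Laraki, and Mertikopoulos (2026, Theorem 3 and Corollary 2) treat regularized learning in continuous time, using a Fenchel gap as energy function. None of these covers all sign-preserving dynamics.

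The observation behind the present proof is that multilinearity, which is needed for necessity anyway, also does the work of the topological lemma. Let $m$ be the sum of the population shares of all excluded strategies. Let $\mu$ be the largest gain from a unilateral deviation to an excluded strategy at a vertex of the face. Then, for some constant $K$, no excluded strategy ever earns more than $\mu+Km$ above its population's average. This is evident at pure strategy combinations, and therefore true everywhere. If $\mu<0$, both conditions in the theorem hold, and if $\mu\ge 0$, both fail. Because $m$ is half the $\ell_1$-distance to the face, stability can be read off directly from its decrease.

The original proof is not long, and the gain is one of economy. No continuity property of a correspondence is used, no auxiliary result is cited, and the two steps previously left to the reader are written out.

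Several ingredients are borrowed. The reduction to vertices and the edge argument are those of Ritzberger and Weibull, and the limit argument is Lyapunov's. Biggar and Shames (2024) and Biggar and Papadimitriou (2025) use the probability of a set of pure strategy combinations as a Lyapunov function. Abbadi, Laraki, and Mertikopoulos (2026) state closure in terms of pure deviations and measure distance to a face by the weight outside it. The nearest relative of our inequality is a union bound that Hirota (2026, Proposition 6.2) uses to estimate the basin of a strict equilibrium in the replicator dynamics; see also Dal Bó and Pujals (2012) for the single-population case. What is contributed here is the use of one such bound to carry the whole characterization.

Section 2 sets up the model. Section 3 proves the theorem and states its by-products, whose proofs are in the Appendix. Section 4 gives examples, and Section 5 mentions two further questions.

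## 2. NOTATION AND DEFINITIONS

### 2.1. The Game

Each player $i=1,\dots,n$ has a finite nonempty set $S_i$ of pure strategies and a simplex $\Delta_i$ of mixed strategies. Put $S=\times_i S_i$ and $\Delta=\times_i\Delta_i$, and regard $S$ as the set of vertices of $\Delta$. We take the sets $S_i$ to be disjoint, so that $\sigma_a$ unambiguously denotes the weight that $\sigma\in\Delta$ gives to the pure strategy $a$. With $U_i$ the expected payoff function of player $i$, the *excess payoff* of $a\in S_i$ is

$$g_a(\sigma)=U_i(\sigma_{-i},a)-U_i(\sigma).$$

This function is *multi-affine*, that is, affine in each player's mixed strategy separately. Every multi-affine function $h$ on $\Delta$ is an average of its values at the vertices:

$$h(\sigma)=\sum_{s\in S}\sigma_{s_1}\cdots\sigma_{s_n}\,h(s). \tag{1}$$

Let $X=\times_i X_i$, where $\varnothing\ne X_i\subset S_i$, and let $Y=\bigcup_i(S_i\setminus X_i)$ be the set of *excluded* strategies. Define

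$$m(\sigma)=\sum_{a\in Y}\sigma_a .$$

The *face* spanned by $X$ is $\Delta(X)=\{\sigma\in\Delta\mid m(\sigma)=0\}$. To move from $\sigma$ to the face one must remove weight $m(\sigma)$ from excluded strategies and add as much to the others, and this suffices. Hence, in the $\ell_1$-norm,

$$\operatorname{dist}(\sigma,\Delta(X))=2m(\sigma). \tag{2}$$

The *better-reply correspondence* $\gamma=\times_i\gamma_i$ is given by $\gamma_i(\sigma)=\{a\in S_i\mid g_a(\sigma)\ge 0\}$, a nonempty set. One calls $X$ *closed under* $\gamma$ if $\gamma(\sigma)\subset X$ for all $\sigma\in\Delta(X)$. In other words, $g_a<0$ on $\Delta(X)$ for every $a\in Y$.

### 2.2. Dynamics

A *regular selection dynamics* is a system $\dot\sigma_a=f_a(\sigma)\sigma_a$, where the $f_a$ are Lipschitz continuous on $\Delta$ and $\sum_{a\in S_i}f_a(\sigma)\sigma_a=0$ for every $i$. Through each initial state there is a unique solution, which lies in $\Delta$ at all times. Since $\sigma_a(t)=\sigma_a(0)\exp\int_0^t f_a(\sigma(\tau))\,d\tau$, every face is invariant.

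The dynamics is a *sign-preserving selection* (SPS) dynamics if, whenever $\sigma_a>0$,

$$f_a(\sigma)<0\iff g_a(\sigma)<0. \tag{3}$$

The replicator dynamics, $f_a=g_a$, is an example.

A closed invariant set is *Lyapunov stable* if each of its neighborhoods contains all forward orbits that start in some smaller neighborhood. It is *asymptotically stable* if, in addition, its distance to the solution tends to zero from all initial states in some neighborhood. Neighborhoods are relative to $\Delta$, and the choice of norm is immaterial.

## 3. STABILITY OF FACES

**THEOREM 1** (Ritzberger and Weibull): *Fix a finite game, an SPS dynamics, and a nonempty product set $X\subset S$. Then $\Delta(X)$ is asymptotically stable if and only if $X$ is closed under $\gamma$.*

PROOF: If $X=S$, both properties are trivial. Otherwise let

$$\mu=\max\{g_a(s)\mid a\in Y,\ s\in X\},$$

and choose $K>0$ such that $g_a(s)\le\mu+K$ for all $a\in Y$ and $s\in S$. Then

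$$g_a(\sigma)\le\mu+K\,m(\sigma),\qquad\forall a\in Y,\ \forall\sigma\in\Delta. \tag{4}$$

Indeed, (4) holds at the vertices, because $m=0$ on $X$ and $m\ge1$ on $S\setminus X$. Both sides are multi-affine, so it holds on $\Delta$ by (1).

*Suppose $\mu<0$.* By (4), all excluded strategies have negative excess payoff on $B=\{m<-\mu/K\}$. Since $B\supset\Delta(X)$, the set $X$ is closed under $\gamma$. By (3), the continuous function $\dot m=\sum_{a\in Y}f_a\sigma_a$ is negative on $B\setminus\Delta(X)$, and it vanishes on $\Delta(X)$. So a solution starting at $\sigma^o\in B$ can never reach the level $m=-\mu/K$, and $m$ is nonincreasing along it, with some limit $\ell\ge0$. If $\ell>0$, the solution stays in the compact set $\{\ell\le m\le m(\sigma^o)\}$, where $\dot m$ has a negative maximum. This would force $m\to-\infty$. Thus $m\downarrow0$, and by (2) the face is asymptotically stable.

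*Suppose $\mu\ge0$.* Pick $s\in X$ and $a\in Y\cap S_i$ with $g_a(s)\ge0$. Then $X$ is not closed under $\gamma$. The edge of states $\sigma=(s_{-i},(1-z)s_i+za)$, $0\le z\le1$, is a face and hence invariant. On it $m=\sigma_a=z$ and $g_a(\sigma)=(1-z)g_a(s)\ge0$, so $\dot z\ge0$ by (3). A solution starting on the edge with $z>0$, however small, therefore never gets closer to $\Delta(X)$. The face is not asymptotically stable. *Q.E.D.*

REMARK 1: Each case uses only part of (3), and so the proof also gives the two extensions in Corollary 2 of Ritzberger and Weibull (1995). Details are in the Appendix.

The constants in the proof depend on the game alone. This gives a quantitative form of sufficiency.

**COROLLARY 1:** *Let $X\ne S$ be closed under $\gamma$, and let $\mu$ and $K$ be as above.*

(a) *In every SPS dynamics, $m$ tends monotonically to zero from every initial state with $m<-\mu/K$.*

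(b) *If, moreover, $f_a=\omega_i g_a$ for all $i$ and $a\in S_i$, with functions $\omega_i\ge w>0$, then along these solutions*

$$m(t)\le m(0)\exp\{w(\mu+Km(0))t\},\qquad\forall t\ge0.$$

Part (b) makes explicit the exponential convergence noted in Remark 1 of Ritzberger and Weibull (1995).

Inequality (4) also replaces the topological lemma in their link between stable faces and essential components. A connected component of the set of Nash equilibria is *essential* if, for every $\varepsilon>0$, each game with the same strategy sets and sufficiently close payoffs has an equilibrium within distance $\varepsilon$ of it. Every finite game has such a component (Kohlberg and Mertens (1986, Proposition 1)). This fact is used only for the next statement.

**COROLLARY 2** (Ritzberger and Weibull): *A face that is asymptotically stable in some SPS dynamics contains an essential component of Nash equilibria.*

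## 4. EXAMPLES

EXAMPLE 1: Consider the game in Example 3 of Ritzberger and Weibull (1995), with $x\ge-2$:

$$\begin{pmatrix}(2,-x)&(-x,2)&(0,0)\\(-x,2)&(2,-x)&(0,0)\\(0,0)&(0,0)&(1,1)\end{pmatrix}.$$

Let $X$ exclude each player's third strategy. Then $\mu=x$, so the face is asymptotically stable exactly when $x<0$. In that case one may take $K=1+|x|$. The face then attracts, in every SPS dynamics, all states in which the two excluded shares sum to less than $|x|/(1+|x|)$.

EXAMPLE 2: The threshold in Corollary 1(a) cannot be raised in general. In a $2\times2$ game, let both players earn $\alpha>0$ if both use their first strategy, $\beta>0$ if both use their second, and zero otherwise. Let $X$ consist of the pair of first strategies. Here $\mu=-\alpha$, we may take $K=\alpha+\beta$, and the threshold is $r=\alpha/(\alpha+\beta)$.

Write $z_i$ for the share of player $i$'s second strategy. Running the replicator dynamics at speeds $1$ and $w>0$ in the two populations gives the SPS dynamics

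$$\dot z_1=Kz_1(1-z_1)(z_2-r),\qquad \dot z_2=wKz_2(1-z_2)(z_1-r).$$

Start at $(\eta,r+\eta)$, with $\eta>0$ small. For $w=0$, the share $z_2$ is constant and $z_1\to1$, so at some finite time both exceed $r$. By continuous dependence on $w$, the same is true for small $w>0$, and from then on neither share falls. Thus a state with $m=r+2\eta$ is not attracted to the face.

EXAMPLE 3: The limit argument in Theorem 1 cannot be replaced by an exponential estimate. Let a single player have two strategies, with payoffs $1$ and $0$, and let $z$ be the share of the second. The growth rates $z^2$ and $-z(1-z)$ define an SPS dynamics, and the first strategy is asymptotically stable. But $\dot z\ge-z^2$, so $z(t)\ge z(0)/(1+z(0)t)$.

## 5. DIRECTIONS FOR FURTHER RESEARCH

The proof rests on two features of the model. One is that excess payoffs are multi-affine, which fails when the interacting individuals come from a single population. The other is that the set under study is a face. For unions of faces, closure under pure better replies no longer guarantees stability (Biggar and Papadimitriou (2025); Abbadi, Laraki, and Mertikopoulos (2026)). Which unions of faces are asymptotically stable in all SPS dynamics? And can they be recognized by inequalities that, like (4), need only be checked at the vertices?

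## APPENDIX

DETAILS FOR REMARK 1: (a) A regular selection dynamics is *monotonic* if, for all $i$ and $a,b\in S_i$, one has $f_a<f_b$ exactly when $g_a<g_b$. We claim that asymptotic stability of $\Delta(X)$ in such a dynamics implies closure under $\gamma$. If $X$ is not closed, then $\mu\ge0$ by (4). On the edge used in the proof, $g_a-g_{s_i}=g_a(s)\ge0$, so $f_a\ge f_{s_i}$. Together with $zf_a+(1-z)f_{s_i}=0$, this gives $f_a\ge0$. Hence $\dot z\ge0$, as before.

(b) A Lipschitz system $\dot\sigma=\xi(\sigma)$ that leaves $\Delta$ positively invariant is *weakly sign-preserving* if $\xi_a(\sigma)<0$ whenever $\sigma_a>0$ and $g_a(\sigma)<0$. We claim that closure of $X$ under $\gamma$ implies asymptotic stability of $\Delta(X)$ in such a system, with invariance understood in forward time. We may assume $X\ne S$, so that $\mu<0$. For $a\in Y$, the states with $\sigma_a>0$ are dense in $B$, so $\xi_a\le0$ throughout $B$ by continuity. Hence $\dot m\le0$ on $B$, with strict inequality off the face. The first case of the proof needs nothing more. *Q.E.D.*

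PROOF OF COROLLARY 1: Closure gives $\mu<0$, so (a) was shown in the proof of Theorem 1. For (b), monotonicity of $m$ and (4) give $g_a\le\mu+Km(0)<0$ along the solution, for all $a\in Y$. Therefore $\dot m\le w(\mu+Km(0))\,m$, and integration yields the bound. *Q.E.D.*

PROOF OF COROLLARY 2: For $X=S$ this is the cited result of Kohlberg and Mertens. Otherwise $\mu<0$, by Theorem 1. Let $E$ be the set of Nash equilibria of the game, and $E_X$ that of its restriction to $X$.

Excluded strategies have negative excess payoff on $B$, whereas all strategies used in an equilibrium have zero excess payoff. Hence $E_X=E\cap\Delta(X)=E\cap B$. This set is both closed and open in $E$, so an essential component $C$ of the restricted game is a connected component of $E$.

The inequality $\mu<0$ persists under small changes of payoffs. By (4), equilibria of the perturbed restricted game are then equilibria of the perturbed full game. Thus $C$ is essential in the full game. *Q.E.D.*
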